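# A Short Proof of the Error Bounds for Robust Dequantized Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the error bounds of Liu and Wright for recovering a signal from quantized and saturated measurements with a constrained $\ell_2$-$\ell_1$ program. We prove their main theorem, with its stated hypotheses and constants, by substituting two test vectors into one elementary inequality. The error vector is never cut into blocks, no subgradients or normal cones appear, and both bounds are read off from a single parabola. The same argument weakens the condition on the sensing matrix and removes one term from the first bound.

## 1. Introduction

Suppose that a signal $x^*\in\mathbb R^N$ is measured by a matrix $\Phi\in\mathbb R^{M\times N}$, and that each entry of $\Phi x^*$ is stored in $B$ bits. With step $\Delta>0$ and $G:=2^{B-1}\Delta$, the stored value is the closest of
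$$\pm\tfrac{\Delta}{2},\ \pm\tfrac{3\Delta}{2},\ \dots,\ \pm\left(G-\tfrac{\Delta}{2}\right).$$
The rows of $\Phi$ then fall into two groups.

- The saturated rows form $\bar\Phi_+$ and $\bar\Phi_-$, according to whether the largest or the smallest value was stored.
- The other $\tilde M$ rows form $\tilde\Phi$, and their stored values form $\tilde y$.

Liu and Wright [1] estimate $x^*$ by a solution $\hat x$ of the following program, in which $\lambda>0$:
$$
\begin{aligned}
\min_x\quad&\tfrac12\|\tilde\Phi x-\tilde y\|^2+\lambda\Delta\|x\|_1\\
\text{s.t.}\quad&\|\tilde\Phi x-\tilde y\|_\infty\le\Delta/2,\\
&\bar\Phi_+x\ge(G-\Delta)\mathbf 1,\qquad \bar\Phi_-x\le(\Delta-G)\mathbf 1 .
\end{aligned}\tag{1}
$$
The rounding rule makes $x^*$ feasible. The main theorem of [1] gives two bounds on the error $h:=\hat x-x^*$, one due to the objective and one due to the $\ell_\infty$ constraint. Its proof runs through six lemmas.

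We give a proof with one lemma, a Hölder-type inequality proved in two lines. Applying it twice yields
$$\|h\|\le\alpha r-\beta r^2+\gamma,\qquad r:=\|\tilde\Phi h\|,$$
with explicit $\alpha,\beta>0$ and $\gamma\ge0$. The first bound follows from the maximum of this parabola. The second follows from $r\le\sqrt{\tilde M}\Delta$.

### 1.1. Related Work

The proof in [1] sorts the error into blocks of decreasing magnitude, in the manner of Candès [2] and of Bickel, Ritov and Tsybakov [3]. Foucart and Rauhut [4, Chapter 6] use the same device to derive null space properties from restricted isometry. Cai and Zhang [5] replace the blocks by a convex combination of sparse vectors, and Oliveira [6] uses a transfer principle for quadratic forms.

The closest later work that we know concerns the LASSO without the constraints of (1). Foucart, Tadmor and Zhong [7] play a robust null space inequality against the squared residual, using the optimality conditions of the unconstrained problem. R. Y. Zhang [8] obtains sharp restricted isometry thresholds for exactly sparse signals, with a larger penalty than [1] requires. He tracks a "head–tail defect" through his argument. Our parabola and our signed quantity $e$ are in the spirit of these two papers.

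The ingredients of our proof are known. Inequality (8) is the basic inequality of LASSO analysis [3]. Lemma 1 is the dual form of the convex-hull inclusion behind Proposition 3.5 of Needell and Tropp [9]. That argument comes from Gilbert et al. [10] and is attributed to Rudelson. Subtracting the Gram matrix from a multiple of the identity is standard in the analysis of thresholding algorithms [4, Chapter 6]. Our contribution is to show that Lemma 1, applied to the whole error vector, does all the geometric work, and does it within the constants of [1].

### 1.2. Notation

The Euclidean norm is $\|\cdot\|$. The vector $z_T$ agrees with $z$ on the index set $T$ and is zero elsewhere. For $1\le k\le N$, let
$$\|z\|_{(k)}:=\max_{|T|\le k}\|z_T\|$$
be the Euclidean norm of the $k$ largest entries of $z$. "Largest" always refers to magnitude, and ties are broken arbitrarily.

We write $\rho^-(k)$ and $\rho^+(k)$ for the minimum and maximum of $\|\tilde\Phi z\|^2$ over unit vectors $z$ with at most $k$ nonzero entries. The largest column norm of $\tilde\Phi$ is $f_{\max}$. Given an index set $T_0$, we abbreviate
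$$\mu:=\lambda\Delta,\qquad \sigma:=\|x^*_{T_0^c}\|_1,\qquad \xi:=\tilde\Phi x^*-\tilde y,\qquad r:=\|\tilde\Phi h\| .$$

### 1.3. Organization

Section 2 states the theorem and compares our proof with earlier ones, and Section 3 concludes. The complete proof is in Appendix A. Appendix B, which the main theorem does not need, recovers the two-parameter extension given in [1].

## 2. Analysis

The probabilistic part of the theorem uses the noise model of [1]. As in the proof given there, $\tilde\Phi$ is held fixed.

**Assumption 1.** The errors $\xi_1,\dots,\xi_{\tilde M}\in[-\Delta/2,\Delta/2]$ are independent and have mean zero.

### 2.1. Estimation Error Bounds

**Theorem 1** (Liu and Wright [1, Theorem 1]). *Let $T_0\subset\{1,\dots,N\}$ have $s\ge1$ elements, and put*
$$\bar A_0:=\rho^-(2s)-3[\rho^+(3s)-\rho^-(3s)],\qquad \bar A_1:=4[\rho^+(3s)-\rho^-(3s)].$$
*Suppose that $\bar A_0>0$, and put*
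$$\bar C_1:=4+\sqrt{10}\,\bar A_1/\bar A_0,\qquad \bar C_2:=\sqrt{10/\bar A_0}.$$
*If*
$$\|\tilde\Phi^T\xi\|_\infty\le\lambda\Delta/2,\tag{2}$$
*then every solution of (1) satisfies*
$$\|h\|\le 2\bar C_2^2\sqrt s\,\lambda\Delta+\frac{\bar C_1}{\sqrt s}\|x^*_{T_0^c}\|_1+2.5\,\bar C_2\sqrt{\lambda\Delta\|x^*_{T_0^c}\|_1},\tag{3a}$$
$$\|h\|\le \bar C_2\sqrt{\tilde M}\,\Delta+\frac{\bar C_1}{\sqrt s}\|x^*_{T_0^c}\|_1 .\tag{3b}$$
*Under Assumption 1, if $\pi\in(0,1)$ and $\lambda=\sqrt{2\log(2N/\pi)}\,f_{\max}$, then (2), and hence (3a) and (3b), hold with probability at least $1-\pi$.*

Our proof gives more than this statement in three respects.

- The last term of (3a) can be deleted.
- Bounds of the same form hold whenever $\rho^+(2s)<\frac32\rho^-(2s)$. The hypothesis $\bar A_0>0$ involves sets of $3s$ columns and forces $\rho^+(2s)<\frac43\rho^-(2s)$.
- The point $\hat x$ need not be a minimizer. It can be any feasible point whose objective value is at most that of $x^*$.

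### 2.2. Comparing the Proofs

The table lists the deterministic steps of the two proofs. The probabilistic step is the same in both.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Use optimality of $\hat x$ | Comparison of objective values (Lemma 4), then subgradients and a normal cone (Lemma 6) | One comparison of objective values |
| Bound $\Vert h\Vert$ by its large entries | Block decomposition and a cone estimate (Lemmas 3 and 4) | Put $w=h$ in (9) |
| Bound the large entries | Polarization on each block, then a sum over blocks (Lemma 5) | Put $w=Eu$ in (9) |
| Derive (3a) and (3b) | Two quadratic inequalities, solved separately | One parabola |

We know of no later proof of Theorem 1 itself. The shortest alternative that we know how to assemble from the literature goes through the robust null space property [4, Chapters 4 and 6]. Written out in full, it needs a restricted orthogonality lemma, a comparison of consecutive blocks, a sum over blocks, and a separate estimate for the tail of $h$. The methods of [5] and [6] avoid blocks, but must first prove a sparse representation theorem or a transfer principle. Two substitutions into (9) replace all of these steps.

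## 3. Conclusion

The error bounds of Liu and Wright follow from one comparison of objective values and one inequality for inner products. Keeping the term $\|\tilde\Phi h\|^2$ in that comparison lets a single estimate deliver both bounds. We have aimed at a short argument, and do not claim that the ratio $3/2$ or the resulting constants are optimal.

## Appendix A. Proof of the Main Theorem

We obtain Theorem 1 from the following stronger estimate.

**Theorem 2.** *Assume (2), and let $|T_0|=s\ge1$. Put $a:=\rho^-(2s)$ and $b:=\rho^+(2s)$, and suppose that $D:=3a-2b>0$. Define*
$$K_1:=\frac{2}{\sqrt5}+\frac{2\sqrt5\,(b-a)}{D},\qquad K_2:=\frac{\sqrt{5b}}{D}.$$
*Then*
$$\|h\|\le K_2\,r+\frac{K_1}{\sqrt s}\left(\sigma-\frac{r^2}{4\mu}\right).\tag{4}$$

*Proof of Theorem 1 from Theorem 2.* The gap $\rho^+(k)-\rho^-(k)$ is nondecreasing in $k$. Hence $0<\bar A_0\le4a-3b\le D$ and $4(b-a)\le\bar A_1$. Also
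$$4D=b+3(4a-3b)\ge b+3\bar A_0\ge2\sqrt{3b\bar A_0},$$
so that $K_2^2\le20/(3\bar A_0)$. Therefore
$$\tfrac12\le K_1\le\bar C_1,\qquad K_2\le\bar C_2.\tag{5}$$

Maximizing the right side of (4) over $r$ gives
$$\|h\|\le\frac{K_2^2}{K_1}\sqrt s\,\mu+\frac{K_1}{\sqrt s}\,\sigma.\tag{6}$$
Both $\hat x$ and $x^*$ satisfy the $\ell_\infty$ constraint, so $\|\tilde\Phi h\|_\infty\le\Delta$ and $r\le\sqrt{\tilde M}\Delta$. Dropping the $r^2$ term of (4) thus gives
$$\|h\|\le K_2\sqrt{\tilde M}\,\Delta+\frac{K_1}{\sqrt s}\,\sigma.\tag{7}$$
By (5), these two bounds imply (3a) and (3b).

For the last assertion we use Hoeffding's inequality [11], as [1] does. It states that if the $X_i$ are independent with mean zero and $|X_i|\le c_i$, then for $t>0$,
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).$$
Take $X_i=\tilde\Phi_{ij}\xi_i$, $c_i=|\tilde\Phi_{ij}|\Delta/2$ and $t=\lambda\Delta/2$. The $j$th entry of $\tilde\Phi^T\xi$ then violates (2) with probability at most $2\exp(-\lambda^2/(2f_{\max}^2))=\pi/N$. A union bound over $j$ finishes the proof. $\square$

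Theorem 2 rests on one lemma.

**Lemma 1.** *For all $w,z\in\mathbb R^N$ and $1\le k\le N$,*
$$|\langle w,z\rangle|\le\|w\|_{(k)}\left(\|z\|_{(k)}+\|z\|_1/\sqrt k\right).$$

*Proof.* By the Cauchy–Schwarz inequality, the $k$ largest entries of $w$ contribute at most $\|w\|_{(k)}\|z\|_{(k)}$. Every other entry of $w$ has magnitude at most $\|w\|_{(k)}/\sqrt k$. $\square$

For the geometric form of this inequality, see [9, 10].

### Proof of Theorem 2

We may assume $h\ne0$. Let $u$ be the restriction of $h$ to its $s$ largest entries, and put
$$U:=\|u\|=\|h\|_{(s)}>0,\qquad e:=\frac1{\sqrt s}\left(\sigma-\frac{r^2}{4\mu}\right).$$
The number $e$ may have either sign.

The objective of (1) is no larger at $\hat x$ than at $x^*$. Expanding the square, and using the triangle inequality on $T_0$ and on $T_0^c$, we get
$$\tfrac12r^2+\langle\tilde\Phi^T\xi,h\rangle\le\mu\left(\|x^*\|_1-\|x^*+h\|_1\right)\le\mu\left(2\|h_{T_0}\|_1+2\sigma-\|h\|_1\right).$$
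By (2), the inner product is at least $-\mu\|h\|_1/2$. Hence
$$\|h\|_1+r^2/\mu\le4\|h_{T_0}\|_1+4\sigma.\tag{8}$$
Since $\|h_{T_0}\|_1\le\sqrt s\,U$, this gives $\|h\|_1/\sqrt s\le4U+4e$. Lemma 1 now yields
$$|\langle w,h\rangle|\le\|w\|_{(s)}\,(5U+4e)\qquad\text{for every }w\in\mathbb R^N.\tag{9}$$

*First test vector.* Taking $w=h$ gives $\|h\|^2\le U(5U+4e)$. In particular $5U+4e>0$, and the arithmetic–geometric mean inequality gives
$$\sqrt5\,\|h\|\le\sqrt{5U(5U+4e)}\le5U+2e.\tag{10}$$

*Second test vector.* Take $w=Eu$, where $E:=\frac{a+b}2I-\tilde\Phi^T\tilde\Phi$. By the definition of $a$ and $b$, every principal submatrix of $E$ of order at most $2s$ has spectral norm at most $\frac{b-a}2$. Any $s$ indices, together with the support of $u$, form a set of size at most $2s$. Thus $\|Eu\|_{(s)}\le\frac{b-a}2U$. Since $\langle u,h\rangle=U^2$ and $\|\tilde\Phi u\|\le\sqrt b\,U$, it follows from (9) that
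$$\frac{a+b}2U^2=\langle\tilde\Phi u,\tilde\Phi h\rangle+\langle Eu,h\rangle\le\sqrt b\,Ur+\frac{b-a}2U(5U+4e).$$
Dividing by $U$ and collecting terms, we obtain
$$DU\le\sqrt b\,r+2(b-a)e.$$
Inserting this bound on $U$ into (10) gives $\|h\|\le K_2r+K_1e$, which is (4). $\square$

## Appendix B. The Two-Parameter Form

The appendix of [1] extends Theorem 1 by a second parameter $l$. Lemma 1 removes the sum over blocks from that result too. The choice of index set and the closing algebra below follow [1].

**Theorem 3.** *Assume (2), and let $|T_0|=s\ge1$ and $1\le l\le N$. Put*
$$\delta:=\rho^+(s+2l)-\rho^-(s+2l),\qquad A_0:=\rho^-(s+l)-3\delta\sqrt{s/l},\qquad\kappa:=\sqrt{1+9s/l}.$$
*If $A_0>0$, then with $C_1:=4+4\kappa\delta/A_0$ and $C_2:=\kappa/\sqrt{A_0}$ we have*
$$\|h\|\le\frac{C_1\sigma}{\sqrt l}+\min\left\{\frac{3C_2^2\sqrt s\,\mu}{\kappa}+2C_2\sqrt{\mu\sigma},\ \ C_2\sqrt{\tilde M}\,\Delta\right\}.$$

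These are the bounds of [1, Theorem 2], with $3$ and $2$ in place of $6$ and $2.5$. The probability that (2) holds was estimated in Appendix A.

*Proof.* Let $T_1$ index the $l$ largest entries of $h$ outside $T_0$, or all of them if there are fewer than $l$. In this proof, put
$$u:=h_{T_0\cup T_1},\qquad v:=h-u,\qquad U:=\|u\|,\qquad R:=3\sqrt s\,U+4\sigma.$$
Inequality (8) used no condition on $\rho^\pm$, and it gives $\|h_{T_0^c}\|_1+r^2/\mu\le R$. Moreover $\|v\|_{(l)}\le\sqrt l\,\|v\|_\infty\le\|h_{T_1}\|_1/\sqrt l$. By Lemma 1,
$$|\langle w,v\rangle|\le\|w\|_{(l)}\,R/\sqrt l\qquad\text{for every }w.$$

Taking $w=v$ gives $\|v\|\le R/\sqrt l$. The triangle inequality in $\mathbb R^2$ then gives
$$\|h\|\le\sqrt{U^2+R^2/l}\le\kappa U+4\sigma/\sqrt l.\tag{11}$$

Next take $w=Eu$, with $E$ defined as before but from $\rho^\pm(s+2l)$. Then $\|Eu\|_{(l)}\le\delta U/2$. Since $\langle u,v\rangle=0$, we have $\langle Eu,v\rangle=-\langle\tilde\Phi u,\tilde\Phi v\rangle$, and so
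$$r^2\ge\|\tilde\Phi u\|^2-2|\langle Eu,v\rangle|\ge\rho^-(s+l)U^2-\frac{\delta UR}{\sqrt l}=A_0U^2-\frac{4\delta\sigma}{\sqrt l}U.$$
On the other hand, $r^2\le\min\{\mu R,\tilde M\Delta^2\}$. For $p,q\ge0$, the inequality $U^2\le pU+q$ implies $U\le p+\sqrt q$. Therefore
$$U\le\frac{4\delta\sigma}{A_0\sqrt l}+\min\left\{\frac{3\sqrt s\,\mu}{A_0}+2\sqrt{\frac{\mu\sigma}{A_0}},\ \ \frac{\sqrt{\tilde M}\,\Delta}{\sqrt{A_0}}\right\}.$$
Substitution into (11) proves the claim. $\square$

## References

[1] J. Liu, S. J. Wright, Robust dequantized compressive sensing, Appl. Comput. Harmon. Anal. 37 (2014); arXiv:1207.0577.

[2] E. J. Candès, The restricted isometry property and its implications for compressed sensing, C. R. Math. 346 (2008) 589–592.

[3] P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705–1732.

[4] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

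[5] T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014) 122–132; arXiv:1306.1154.

[6] R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903 (2013).

[7] S. Foucart, E. Tadmor, M. Zhong, On the sparsity of LASSO minimizers in sparse data recovery, arXiv:2004.04348 (2020).

[8] R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018 (2026).

[9] D. Needell, J. A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, Appl. Comput. Harmon. Anal. 26 (2009) 301–321; arXiv:0803.2392.

[10] A. C. Gilbert, M. J. Strauss, J. A. Tropp, R. Vershynin, One sketch for all: Fast algorithms for compressed sensing, Proc. 39th ACM Symposium on Theory of Computing, 2007.

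[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.
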